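# A lower bound on the precision needed by the Hamiltonian test for the L∞-norm of a transfer matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Boyd–Balakrishnan algorithm decides whether the $\mathbf L_\infty$-norm exceeds a given level from the eigenvalues of one Hamiltonian matrix. We determine how well this can be decided under a worst-case backward error $\mu$, either unstructured or of the kind allowed by the symplectic URV method. For strictly proper systems with $m\ge2$ inputs, fixed order $n\ge2m$, and a fixed, sufficiently large bound on the data and the resolvent, the best accuracy obtainable from these eigenvalues is of exact order $\mu^{2/m}$. We also construct uniformly well-conditioned systems, with a number of inputs growing with $n$, that have a peak of any prescribed height in any prescribed band, although a backward error $2^{-cn}$ makes every eigenvalue real. In both error models, the algorithm's stopping guarantee therefore requires a number of digits at least proportional to $n$.

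**Keywords:** Transfer matrix; $\mathbf L_\infty$-norm; Hamiltonian matrix; backward error; structure-preserving eigenvalue method; lower bound.

## 1. Introduction

Let
$$\dot x=Ax+Bu,\qquad y=Cx$$
be a real linear system with $n$ states, $m$ inputs, and no eigenvalue of $A$ on the imaginary axis. Its transfer matrix $H(s)=C(sI-A)^{-1}B$ has norm $\|H\|_\infty=\sup_\omega\sigma_1(H(j\omega))$. For $\gamma>0$, we have $\|H\|_\infty\ge\gamma$ exactly when
$$M_\gamma=\begin{bmatrix}A&BB^T/\gamma\\-C^TC/\gamma&-A^T\end{bmatrix}$$
has an imaginary eigenvalue. Bisection [8,6], the quadratically convergent algorithms [5,7], and their refinement [3] all obtain their upper bound on $\|H\|_\infty$ by applying this test at a single level. Boyd and Balakrishnan [5] close by leaving open the effect of roundoff.

Byers [8] showed, for the distance to instability, that a backward error which is itself Hamiltonian shifts the tested level only by a comparable amount; see also [1]. Other errors can push eigenvalues off the axis, and the eigenvalues become ill-conditioned as the level approaches a peak [9]. The recommended remedy [3,4] is a solver that preserves the symmetry of the spectrum, such as the symplectic URV method [2] or its extensions to pencils. The work closest to ours is that of Mehrmann and Xu [10], who compare the motion of imaginary eigenvalues under Hamiltonian and non-Hamiltonian perturbations and apply the results to the URV method. Such local results leave open whether a well-chosen tolerance, or some other rule for reading the computed eigenvalues, makes the test reliable.

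In this paper we give lower bounds that hold for every such rule. For fixed $n\ge2m\ge4$ and a fixed, sufficiently large bound on the data and the resolvent, each correct digit costs $m/2$ digits of precision, and this is sharp. We then show that a backward error exponentially small in $n$ can hide an arbitrarily high peak of a well-conditioned system. Both results also hold for the URV error model.

The bounds concern the worst error that a backward error guarantee permits, at one level. We do not claim that a particular program commits that error.

## 2. Two models of the computed eigenvalues

After scaling we take $\gamma=1$ and write $M=M_1$. Let $\mathcal S(n,m,r)$ be the set of systems with $n$ states and $m$ inputs such that
$$\|A\|,\quad\|B\|,\quad\|C\|,\quad\sup_\omega\|(j\omega I-A)^{-1}\|\quad\le r .$$
On this set, the sensitivity of $\|H\|_\infty$ to small changes in the data is bounded in terms of $r$ alone.

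Put $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$ and $Z^\sharp=JZ^TJ$, so that $M^\sharp=M$. We describe the output of a solver by the monic polynomial $\chi$ of degree $2n$ whose roots are the computed eigenvalues. We call $\chi$ *$\mu$-admissible* in model (G) or (U) if, for some real $E$ with $\|E\|\le\mu$,
$$\chi(s)=\det(sI-M-E),\tag{G}$$
$$\chi(s)^2=\det\big(s^2I-(M+E)(M+E)^\sharp\big).\tag{U}$$

Model (G) is the guarantee of a general backward stable solver. The URV method [2] finds orthogonal symplectic $U,V$ with
$$U^T(M+E)V=\begin{bmatrix}R_{11}&R_{12}\\0&R_{22}\end{bmatrix}$$
and returns both square roots of each eigenvalue of $-R_{11}R_{22}^T$. Since $U$ and $V$ commute with $J$, this is model (U). In that model $\chi$ is real and even.

The exact characteristic polynomial is admissible in both models. Appending a decoupled subsystem multiplies an admissible polynomial by the exact polynomial of that subsystem. We may therefore enlarge any example by unused inputs, or by unused states with eigenvalue $-1$.

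Write $X(s)=(sI-A)^{-1}B$ and $d_A(s)=\det(sI-A)\det(sI+A)$. Taking a Schur complement gives, for every square $Q$,
$$\det\left(sI-\begin{bmatrix}A&BB^T\\Q&-A^T\end{bmatrix}\right)=d_A(s)\det\big(I+X(-s)^TQX(s)\big).\tag{1}$$
For $Q=-C^TC$, the last matrix is $\Phi(s)=I-H(-s)^TH(s)$.

**Lemma 2.1.** *Let the system consist of two decoupled scalar channels, so that $\Phi=\operatorname{diag}(g_1,g_2)$. Suppose $X(s)^Tc_i=f(s)e_i$ for $i=1,2$, where $f$ is scalar and the real vector $c_i$ is supported on the states of channel $i$. Then*
$$\chi=d_A\cdot\big(g_1g_2+f(s)^2f(-s)^2\big)$$
*is $\|c_1\|\|c_2\|$-admissible in both models.*

**Proof.** Let $E$ have $W=c_1c_2^T-c_2c_1^T$ as its lower left block and zeros elsewhere. Then $\|E\|=\|c_1\|\|c_2\|$. With $R=e_1e_2^T-e_2e_1^T$, we have $X(-s)^TWX(s)=f(s)f(-s)R$. Thus (1) proves the claim for (G).

For (U), note that $E^\sharp=-E$. The right side of (U) is the characteristic polynomial of
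$$\begin{bmatrix}0&M+E\\M-E&0\end{bmatrix},\quad\text{which is similar to}\quad\begin{bmatrix}M&-E\\E&-M\end{bmatrix}.$$
Replace the coordinates $(x_1,p_1,x_2,p_2)$ by $(x_1,x_2,p_1,-p_2)$. The matrix takes the form in (1), with $A,B,Q$ replaced by
$$\operatorname{diag}(A,-A),\qquad\operatorname{diag}(B,-B),\qquad-\begin{bmatrix}C^TC&W\\W&C^TC\end{bmatrix}.$$
Its characteristic polynomial is therefore
$$d_A^2\det\begin{bmatrix}\Phi&-f(-s)^2R\\-f(s)^2R&\Phi\end{bmatrix}.$$
This determinant splits over the index pairs $\{1,4\}$ and $\{2,3\}$. Each pair contributes $g_1g_2+f(s)^2f(-s)^2$. □

Larger examples can be transferred from (G) to (U) by doubling.

**Lemma 2.2.** *If an even polynomial $\chi$ is $\mu$-admissible in model (G) for $(A,B,C)$, then $\chi^2$ is $\mu$-admissible in both models for the direct sum of $(A,B,C)$ and $(A^T,C^T,B^T)$.*

**Proof.** A permutation turns the Hamiltonian matrix of the direct sum into $\operatorname{diag}(M,-M)$, and its matrix $J$ into $\operatorname{diag}(J,-J)$. For (G), use the error $\operatorname{diag}(E,-E)$.

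For (U), put $E_\pm=\frac12(E\pm E^\sharp)$ and $M'=M+E_+$. In the permuted coordinates,
$$Z=\begin{bmatrix}M'&E_-\\-E_-&-M'\end{bmatrix}\quad\text{has}\quad Z^\sharp=\begin{bmatrix}M'&-E_-\\E_-&-M'\end{bmatrix}.$$
The distance from $Z$ to $\operatorname{diag}(M,-M)$ is $\max_\pm\|E_+\pm E_-\|=\|E\|$. The product $ZZ^\sharp$ is similar to $\operatorname{diag}\big((M'+E_-)^2,(M'-E_-)^2\big)$. Here $M'+E_-=M+E$, and $M'-E_-=(M+E)^\sharp$ is similar to $-(M+E)^T$. Hence $\det(s^2I-ZZ^\sharp)=\chi(s)^4$. □

We will use spectral factorization [12]: a real square matrix polynomial $\Pi(s)=\Pi(-s)^T$, with $\det\Pi\not\equiv0$ and $\Pi(j\omega)\ge0$ for all $\omega$, equals $P(-s)^TP(s)$ for a real square matrix polynomial $P$.

**Lemma 2.3.** *Let $g$ be a nonconstant real polynomial of degree at most $d$, with $g(0)=1$ and $|g|\le1$ on $[0,1]$. There is a scalar channel in $\mathcal S(d,1,2d)$, with all eigenvalues of $A$ at $-1$, such that*
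$$\Phi(s)=g(x),\qquad x=1/(1-s^2).$$
*Every real strictly proper $f$ with denominator $(s+1)^d$ equals $c^TX$ for a vector $c$ with $\|c\|^2=\|f\|_2^2=\frac1{2\pi}\int|f(j\omega)|^2d\omega$.*

**Proof.** On the imaginary axis $0<x\le1$. Factorization gives $1-g(x)=h(-s)h(s)$, with $h$ strictly proper and with denominator $(s+1)^d$.

Let $S$ be the $d\times d$ lower shift. Take $A=-(I+S)(I-S)^{-1}$ and $B=\sqrt2(1,\dots,1)^T$. The entries of $X$ are the orthonormal Laguerre functions $\sqrt2(s-1)^{k-1}/(s+1)^k$, which proves the last assertion and defines $C$ through $h=CX$.

The norms of $A$, $B$ and
$$(j\omega I-A)^{-1}=\frac{I-S}{j\omega+1}\Big(I-\frac{j\omega-1}{j\omega+1}S\Big)^{-1}$$
are at most $2d$. Markov's inequality gives $1-g(x)\le2d^2x$, so $\|C\|=\|h\|_2\le d$. □

## 3. The best accuracy of a test at one level

A *test* is any function that assigns 'above' or 'below' to each $\chi$. It has *accuracy* $\varepsilon\in(0,1)$ on $\mathcal S(n,m,r)$ if, for every system in this set and every $\mu$-admissible $\chi$, it answers

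- 'above' whenever $\|H\|_\infty\ge1+\varepsilon$;
- 'below' whenever $\|H\|_\infty\le1-\varepsilon$.

Let $\varepsilon^*(\mu)$ be the infimum of the attainable accuracies. The following upper bound is proved in Section 5.

**Theorem 3.1.** *For each $r$ there is a $\kappa\ge1$ with the following property. If $m\le n$ and*
$$\mu\le\frac{\varepsilon^{\max(1,m/2)}}{100\,n\,\kappa^{n+1}},$$
*then in either model there is a test of accuracy $\varepsilon$ on $\mathcal S(n,m,r)$.*

The exponent cannot be improved.

**Theorem 3.2.** *Fix $m\ge1$, $n\ge2m$ and $r\ge4m$. There are $c_1,c_2>0$ such that, in either model and for all sufficiently small $\mu>0$,*
$$c_1\mu^{\min(1,2/m)}\le\varepsilon^*(\mu)\le c_2\mu^{\min(1,2/m)}.$$

**Proof.** Only the lower bound remains. For $m=1$, take $A=-1$, $B=1$ and $C=1\pm\mu/4$. The two matrices $M$ differ by a Hamiltonian matrix of norm $\mu$, so $\varepsilon^*\ge\mu/4$.

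Let $m\ge2$ and $y=1-\frac32x$, so that $-\frac12\le y\le1$ for $0\le x\le 1$. Let $H_1$ consist of the channels of Lemma 2.3 for $g_1=y$ and $g_2=y^{2m-1}$. Its order is $2m$ and its norm is $\sqrt{3/2}$. By Lemma 2.1 with $f=\sqrt{2\mu}/(s+1)$, the polynomial
$$\chi=(s^2-1)^{2m}\big(y^{2m}+4\mu^2x^2\big)\tag{2}$$
is $\mu$-admissible for $H_1$ in both models.

For real $y$, the last factor is $|q(y)|^2$, where $q(y)=y^m+\frac43j\mu(1-y)$. As $\mu\to0$, the roots of $q$ are
$$z_k=(4\mu/3)^{1/m}\big(\zeta_k+o(1)\big),\qquad\zeta_k^m=-j,$$
and $\min_k|\operatorname{Im}\zeta_k|=\sin\frac{\pi}{2m}$. Since $q$ is monic and $q(1)=1$,
$$|q(y)|^2=\prod_{k=1}^m\frac{|y-z_k|^2}{|1-z_k|^2}.$$

Each factor is a positive convex quadratic in $x$. It equals $1$ at $x=0$ and, for small $\mu$, is less than $1$ at $x=1$. Lemma 2.3 realizes it by a channel of order two. Let $H_0$ be the direct sum of these $m$ channels.

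By (1), the polynomial (2) is the exact characteristic polynomial for $H_0$. Minimizing each factor over $y$ gives
$$1-\|H_0\|_\infty=\big(\tfrac12+o(1)\big)\sin^2\Big(\frac{\pi}{2m}\Big)\Big(\frac{4\mu}3\Big)^{2/m}.\tag{3}$$
Both systems, padded if necessary, lie in $\mathcal S(n,m,r)$. A test that receives (2) gives the same answer for both. □

For $m=10$, $n=20$ and $\mu=10^{-16}$, the leading term in (3) is about $8\times10^{-6}$. Knowing the eigenvalues of $A$ would not help, since they all equal $-1$ in both systems.

## 4. Examples with no computed eigenvalue near the axis

The polynomial (2) still has roots close to the imaginary axis, and an algorithm could take them as a hint to evaluate $H$ nearby. At higher orders this hint can disappear, even with two inputs.

**Theorem 4.1.** *Let $N\ge2$ be even and $n=7N$. There is a stable system in $\mathcal S(n,2,2n)$ with $\|H\|_\infty=\sqrt2$ for which*
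$$\chi(s)=(s^2-1)^{3N}(s^4+1)^{2N}$$
*is $(8/27)^{N/2-1}$-admissible in both models.*

**Proof.** Put $y=1-2x$, $t=1-y^2$ and $w=(1-t/2)^N$. Define
$$g_1=wy,\qquad g_2=wy(1+t+\dots+t^{N-1}).$$
The coefficient of $t^k$ in $1/w$ is $2^{-k}\binom{N+k-1}{k}$, which is at least $1$ for $k<N$. Hence $|g_i|\le1$ for $0\le x\le1$. Realize $g_1$ and $g_2$ by Lemma 2.3 with orders $3N$ and $4N$. Both equal $-1$ at $x=1$, so $\|H\|_\infty=\sqrt2$.

Take
$$f(s)=\frac{(s^2+\sqrt2s+1)^N(2s)^{N/2}}{(s+1)^{3N}}.$$
Then $f(s)f(-s)=wt^{N/2}$ and $g_1g_2=w^2(1-t^N)$. Lemma 2.1 gives $\chi=(s^2-1)^{7N}w^2$, which is the stated polynomial.

Finally, $t(1-t/2)^2\le8/27$ on $[0,1]$, and $t=4\omega^2/(1+\omega^2)^2$ has integral $2\pi$. Thus $\|f\|_2^2\le(8/27)^{N/2-1}$. □

With $448$ states, a backward error below $10^{-16}$ thus puts every eigenvalue at distance at least $1/\sqrt2$ from the axis.

In this example $r$ grows with $n$, and the peak is at zero frequency, where it is easily found. With more inputs, both features can be removed.

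**Theorem 4.2.** *Let $L\ge2$ and $0<\omega_1<\omega_2$. There are $r,c,\varepsilon_0>0$ such that, for every sufficiently large $n$, some stable system in $\mathcal S(n,m,r)$ with $m\le n$ has these properties:*

(a) *$\|H\|_\infty\ge L$.*

(b) *$\sigma_1(H(j\omega))\le1-\varepsilon_0$ unless $\omega_1<|\omega|<\omega_2$.*

(c) *A polynomial $\chi$, whose roots are all real and of modulus at least one, is $2^{-cn}$-admissible in both models.*

(d) *This $\chi$ is the exact polynomial of another system in $\mathcal S(n,m,r)$, with the same $A$ and with norm at most $1-\varepsilon_0$.*

The proof is in Section 6. For this fixed $r$ and the fixed accuracy $\varepsilon_0$, Theorems 3.1 and 4.2 show that the precision $\log_2(1/\mu)$ needed by the best test, in the worst case over $m\le n$, is of exact order $n$.

The algorithm of [5] keeps a lower bound $\gamma$. It stops when the eigenvalues of $M_{\gamma(1+\varepsilon)}$ reveal no frequency interval on which $\sigma_1>\gamma(1+\varepsilon)$.

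**Corollary 4.3.** *Let $0<\varepsilon\le\varepsilon_0$, and append the channel $(1+\varepsilon)^{-1}/(s+1)$ to the system of Theorem 4.2. Start the algorithm of [5] with tolerance $\varepsilon$ at $\gamma=\sigma_1(H(0))$. In either model, a backward error at most $2^{-cn}$ can make it stop at the first iteration with $\gamma<1$, although $\|H\|_\infty\ge L$.*

**Proof.** By (b), $\gamma=1/(1+\varepsilon)$, so the level tested is $1$. The new channel contributes the real eigenvalues $\pm\sqrt{1-\gamma^2}$. By (c), the solver may return only nonzero real eigenvalues, and then no interval is found. □

Here $\sigma_1(H(j\omega))\le\gamma$ at every frequency outside the band. Evaluating $H$ at the imaginary parts of all the computed eigenvalues therefore does not expose the error.

## 5. Proof of the upper bound

We prove Theorem 3.1. Let $\phi_1\le\dots\le\phi_m\le1$ be the eigenvalues of $\Phi(j\omega)$, and put
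$$\psi(\omega)=\frac{(-1)^n\chi(j\omega)}{(1+\omega^2)^n},\qquad w(\omega)=\frac{|\det(j\omega I-A)|^2}{(1+\omega^2)^n}.$$
The singular values of $j\omega I-A$ lie between $\max(1/r,|\omega|-r)$ and $|\omega|+r$. Hence $\kappa^{-n}\le w\le\kappa^n$ for a suitable $\kappa=\kappa(r)$.

Write $M=T+UV$, where
$$T=\begin{bmatrix}A&0\\-C^TC&-A^T\end{bmatrix},\qquad U=\begin{bmatrix}B\\0\end{bmatrix},\qquad V=\begin{bmatrix}0&B^T\end{bmatrix}.$$
The matrix $G=(j\omega I-T)^{-1}$ has norm at most $r+r^4$, and $I-VGU=\Phi(j\omega)$. In model (G), the determinant lemma gives
$$\psi=w\det(I-GE)\det\big(\Phi(j\omega)+\Delta\big),\tag{4}$$
where $\Delta=V\big(G-(j\omega I-T-E)^{-1}\big)U$. After enlarging $\kappa(r)$, both $\|GE\|$ and $\|\Delta\|$ are at most $\kappa\mu$ whenever $\kappa\mu\le1$.

In model (U), $\chi^2$ is the characteristic polynomial of $\begin{bmatrix}0&M+E\\M+E^\sharp&0\end{bmatrix}$. This matrix is orthogonally similar to one within $\mu$ of $\operatorname{diag}(M,-M)$. Thus (4) holds with doubled matrix sizes and the same norm bounds, and with $\psi,w,\Phi$ replaced by $\psi^2,w^2,\operatorname{diag}(\Phi,\overline\Phi)$.

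Put $\eta=20n\kappa\mu$. The hypothesis gives $\eta\le\frac15\kappa^{-n}\varepsilon^{\max(1,m/2)}$. In both models,
$$|\psi|\le w(1+\kappa\mu)^{2n}\prod_i(|\phi_i|+\kappa\mu),\tag{5}$$
$$\psi=(1+\theta)\,w\prod_i\phi_i,\quad|\theta|\le\tfrac12,\qquad\text{if all }|\phi_i|\ge\eta.\tag{6}$$

Inequality (5) follows from the perturbation bound for singular values. For (6), factor $\det\Phi$ out of (4), or its square in model (U). What remains of the two determinants is a product of at most $6n$ numbers within $1/(20n)$ of $1$, and $e^{0.3}-1<\frac12$. In model (U) this estimates $(1+\theta)^2$. Along the errors $\tau E$, $0\le\tau\le1$, the number $1+\theta$ is then real, continuous and nonzero, and it starts at $1$. It is therefore the positive square root, which proves (6).

The test answers 'below' exactly when
$$\operatorname{Re}\psi(\omega)\ge\tfrac12\kappa^{-n}\varepsilon^m\quad\text{for all }\omega.$$
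If $\|H\|_\infty\le1-\varepsilon$, then $\phi_1\ge\varepsilon$ everywhere, and (6) shows that it answers 'below'.

Suppose $\|H\|_\infty\ge1+\varepsilon$. Since $\phi_1\to1$ at infinity, there is a frequency with $\phi_1=-\eta$. If $m=1$, or if $\phi_2\ge\eta$ there, then (6) gives $\operatorname{Re}\psi<0$. Otherwise $|\phi_2|\le\eta$, and (5) gives
$$|\psi|\le8\kappa^n\eta^2<\tfrac12\kappa^{-n}\varepsilon^m.$$
In each case the answer is 'above'. □

**Remark.** The lower bounds do depend on using one level. Suppose we also have the function $\psi_\gamma$ computed from $M_\gamma$, where $\gamma^2=1+\varepsilon/m$, and that $\eta\le\varepsilon/(30m)$. Wherever $\phi_1\ge\eta$, (6) shows that $\gamma^{2m}|\psi_\gamma/\psi|$ is within a factor three of $\prod_i(1+\varepsilon/(m\phi_i))$. If $\|H\|_\infty\le1-\varepsilon$, this ratio is everywhere below $9$. If $\|H\|_\infty\ge1$, it exceeds $10$ at a frequency where $\phi_1=\varepsilon/(30m)$.

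## 6. Proof that a peak can be hidden

We first construct a bounded symmetric matrix polynomial that changes inertia, yet is exponentially close to one with constant determinant. The amplification comes from the familiar exponential growth of the inverse of a bidiagonal matrix [11].

**Lemma 6.1.** *Let $K\ge2$, $\rho=16K$, $\delta=1/(40\rho^2)$ and $N\ge2$. There are real $3N\times3N$ matrix polynomials $F(x)=F(x)^T$, of degree at most four, and $\Delta(x)=\sum_{i=1}^3x^i\Delta_i$, such that:*

(i) *$-KI\le F(x)\le\frac23I$ for $0\le x\le1$;*

(ii) *$F(x)\ge\delta I$ for $0\le x\le1/(2\rho)$;*

(iii) *the first diagonal entry of $F(1)$ is $(1-K)/2$;*

(iv) *$\det(F(x)+\Delta(x))=\det F(0)$ for all $x$, and $\sum_i\|\Delta_i\|\le37K\,2^{-N}$.*

**Proof.** Put $t=\rho x(1-x)$. Every real polynomial in $x$ has a unique expansion $p=\sum_kp_kt^k$ with $p_k=\alpha_k+\beta_kx$. Define
$$[p]=\sum_k(|\alpha_k|+2|\beta_k|)4^k,\qquad Sp=\sum_{k\ge1}p_kt^{k-1},\qquad\pi p=\sum_{k<N}p_kt^k .$$
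Since $x^2=x-t/\rho$ has $[x^2]\le4$, this norm is submultiplicative. Also $[Sp]\le[p]/4$. Hence
$$Q(p)=\sum_{k\ge1}(S^kp)^2\quad\text{satisfies}\quad[Q(p)]\le[p]^2/15.$$

Let
$$a=1-Kx,\qquad\theta=\frac{K}{16(K-1)}\le\frac18,\qquad h=\Big(1-\frac{Kx}{K-1}\Big)\sum_{k<N}(\theta t)^k .$$
Then $ah=1-(\theta t)^N$ and $[h]\le10$. The continuous map $b\mapsto\frac12(h+\pi Q(b))$ takes the finite-dimensional ball $\{b=\pi b,\ [b]\le7\}$ into itself. By Brouwer's theorem it has a fixed point $b$. Set
$$c=2b-Q(b)=h-\big(Q(b)-\pi Q(b)\big),\qquad g=1-ac.\tag{7}$$
Then $[c]\le14$ and $[g]\le1+14(1+2K)\le36K$. Moreover, $t^N$ divides $g$ and $\deg g<4N$, so $g=\sum_{k=N}^{2N-1}g_kt^k$.

Define $F=\operatorname{diag}(F_1,F_2)$ by the quadratic forms
$$v^TF_1v=\tfrac12av_0^2+\rho^{-2}\sum_{k=1}^{2N-1}(v_k-tv_{k-1})^2,$$
$$\rho^2\,w^TF_2w=2w_0\sum_{k=0}^{N-1}b_kw_k+\sum_{k=1}^{N-1}(w_k-tw_{k-1})^2 .$$
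Put $u_0=w_0$ and $u_k=w_k-tw_{k-1}$. Then $\sum_kb_kw_k=\sum_k(S^kb)u_k$, and completing squares gives
$$\rho^2\,w^TF_2w=cu_0^2+\sum_{k\ge1}\big(u_k+(S^kb)u_0\big)^2.\tag{8}$$

On $[0,1]$ we have $a\le1$, $\rho^{-2}(1+t)^2<0.08$ and $\sum_k|b_k|\le7$. These bounds give (i), and (iii) holds because $t=0$ at $x=1$.

For (ii), let $0\le x\le1/(2\rho)$. Then $t\le\frac12$ and $a,h\ge\frac{31}{32}$. By (7), $|c-h|\le\frac{49}{15}8^{-N}$, so $c\ge0.9$. Also $\sum_{k\ge1}|S^kb|^2\le\frac{49}{15}<4$. The two changes of variables leading to (8) thus have inverses of norm at most $2$ and $3$. Hence $\rho^2F_2\ge(0.9/36)I$. Likewise $\rho^2F_1\ge\frac14I$. This proves (ii).

Finally, let $e_0$ denote a first coordinate vector, and let $\hat g=(g_2,g_3,\dots,g_{2N-1},0,0)^T$. Let $\Delta$ have zero diagonal blocks and off-diagonal blocks
$$\Delta_{12}=2^{-N}x(1-x)e_0e_0^T,\qquad\Delta_{21}=-2^{N-1}x(1-x)e_0\hat g^T.$$
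The coefficients in $\hat g$ have total absolute value at most $36K4^{-N}$, which gives the norm bound in (iv).

For $a\ne0$ we have $F_1^{-1}e_0=(2/a)(1,t,\dots,t^{2N-1})^T$, so
$$F_2-\Delta_{21}F_1^{-1}\Delta_{12}=F_2+\frac{g}{\rho^2a}e_0e_0^T.$$
In (8), this replaces $c$ by $c+g/a=1/a$. All the changes of variables have determinant one. Thus $\det F_1$ is a constant times $a$, while the determinant of this Schur complement is a constant times $1/a$. Their product is constant, and $\Delta(0)=0$ identifies its value. □

**Proof of Theorem 4.2.** Apply Lemma 6.1 with $K=2L^2$. All constants below are independent of $N$.

Choose positive integers $i,k$ with $\omega_0=\sqrt{i/k}\in(\omega_1,\omega_2)$. The modulus of $s^i/(s+1)^{i+k}$ on the axis is largest exactly at $\pm j\omega_0$. A normalized high power of this function gives a strictly proper $f$, with denominator $(s+1)^\ell$, such that $x=f(s)f(-s)$ satisfies on the axis
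$$0\le x\le1,\qquad x=1\ \text{at }\omega_0,\qquad x\le\frac1{2\rho}\ \text{outside the band}.$$
Let $c_f=\sup_\omega\omega^2x$, which is finite. Put $F_0=F(0)$, fix $\beta>0$ with $\delta\beta^2>\max(1,384Kc_f)$, and define
$$Y(s)=\frac{sF_0^{-1/2}+\beta I}{s+\beta},\qquad\Psi(s)=Y(-s)^TF(x)Y(s).$$
Then $\Psi(\infty)=I$, and on the axis
$$I\le Y^*Y\le\frac{\omega^2/\delta+\beta^2}{\omega^2+\beta^2}I,\qquad Y^*F_0Y=\frac{\omega^2I+\beta^2F_0}{\omega^2+\beta^2}.\tag{9}$$

We claim that $\Psi(j\omega)<I$ for all real $\omega$. If $\omega^2\le\delta\beta^2/3$, then (i) and (9) give $\Psi\le\frac89I$. Otherwise $\omega^2/\delta+\beta^2\le4\omega^2/\delta$. Markov's inequality and (i) give $\|F(x)-F_0\|\le32Kx$, so
$$I-\Psi\ge\frac{\beta^2/3-128Kc_f/\delta}{\omega^2+\beta^2}\,I>0.$$

Let $d(s)=(s+\beta)(s+1)^{4\ell}$, of degree $\nu=4\ell+1$. Factoring the polynomial $d(s)d(-s)(I-\Psi(s))$ gives a real, square, strictly proper $H$ with denominator $d$ such that
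$$I-H(-s)^TH(s)=\Psi(s).$$
By (i) and (9), $\|H\|_\infty^2\le1+K/\delta$. By (iii) and $Y^*Y\ge I$, we have $\sigma_1(H(j\omega_0))^2\ge(K+1)/2\ge L^2$. By (ii), $\sigma_1^2\le1-\delta$ outside the band. This proves (a) and (b) with $\varepsilon_0=\delta/2$.

Fix a controllable single-input pair $(A_0,b_0)$ with characteristic polynomial $d$, and take
$$A=A_0\otimes I_{3N},\qquad B=b_0\otimes I_{3N}.$$
The entries of $(sI-A_0)^{-1}b_0$ are a basis of the strictly proper functions with denominator $d$. Every real strictly proper $3N\times3N$ matrix $Z$ with that denominator therefore equals $C_ZX$. The blocks of $C_Z$ are fixed linear combinations of the values of $Z$ at $\nu$ fixed frequencies, so $\|C_Z\|$ is at most a constant times $\|Z\|_\infty$. With $C=C_H$, the data and the resolvent are bounded independently of $N$.

Choose $C_i$ with $C_iX=f^iY$ for $i=1,2,3$. Let $E$ have
$$W=\sum_{i=1}^3C_i^T\Delta_iC_i$$
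as its lower left block and zeros elsewhere. Then $\|E\|=O(2^{-N})$ and $X(-s)^TWX(s)=Y(-s)^T\Delta(x)Y(s)$. By (1) and (iv),
$$\det(sI-M-E)=d_A(s)\det\big(Y(-s)^TF_0Y(s)\big)=(s^2-1)^{12\ell N}\det(s^2I-\beta^2F_0).$$
This polynomial is even. Since $\beta^2F_0\ge I$, its roots are real and of modulus at least one. By (1) and (9), it is also the exact polynomial for
$$H_0(s)=\frac{\beta(I-F_0)^{1/2}}{s+\beta},$$
realized with the same $A$ and $B$. This system has bounded data and norm at most $\sqrt{1-\delta}\le1-\varepsilon_0$.

Now apply Lemma 2.2, doubling $H_0$ in the same way. The largest singular values are unchanged. We obtain (a)–(d) with $6N$ inputs, order $6\nu N$, and backward error $O(2^{-N})$. Adding fewer than $6\nu$ unused states gives every large order $n$, and we may take $c=1/(7\nu)$. □

## 7. Conclusion

Neither unstructured backward stability nor the URV guarantee is enough to carry the stopping criterion of [5] over to finite precision. In both models, the best test at one level loses a factor $m/2$ in digits for $m\ge2$ and $n\ge2m$. When the number of inputs may grow with $n$, it needs precision of order $n$ even for a fixed accuracy on well-conditioned systems.

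Our examples are tuned to the level tested, and the backward errors are chosen adversarially. We have not determined whether the rounding errors of a given implementation can be made to behave in this way, or what the sharp exponent is for the distance to instability, where $B=C=I$.
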